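\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}[section]
\newtheorem{ASSUM}{Assumption}[section]
\newtheorem{Lma}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\II}{{\rm I\!I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A short proof of convergence for the Hessian estimator]
{A short proof of convergence for the Hessian estimator on a manifold with boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hessian of a function on an unknown manifold can be estimated from a point cloud by a quadratic least squares fit in local principal component coordinates. Chen and Wu found convergence rates for this estimator that allow curvature, nonuniform sampling and a boundary. We give a short, self-contained proof of their theorem. One inequality, which says that the sample controls the coefficients of every quadratic polynomial, handles both the principal components and the fit. No moment is evaluated and no inverse Gram matrix is computed. The argument also removes the stochastic error term and the loss of rate near the boundary.
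\end{abstract}

\maketitle

\section{Introduction}

High-dimensional data are often modeled as a random sample from a $d$-dimensional submanifold $M\subset\R^p$, and algorithms such as Hessian eigenmaps \cite{DG03} need second derivatives of functions known only on that sample. The usual estimator at a point $z$ has two stages. Principal component analysis (PCA) of the samples within distance $\varepsilon$ of $z$ supplies local coordinates, and a quadratic polynomial in these coordinates is fitted to the function values.

Chen and Wu \cite[Theorem 3.1]{CW25} proved that, for $n$ samples and $f\in C^{2,\kappa}(M)$, the error of the resulting Hessian is with high probability
\[
O(\varepsilon^{\min(\tau,\kappa)})+O\Big(\sqrt{\log(n)/(n\varepsilon^{d+4})}\Big),
\]
where $\tau=\frac12$ near $\partial M$ and $\tau=1$ elsewhere. Their proof imports a tangent space estimate from \cite{SW12}, expands the moments of order up to four over truncated balls, inverts the leading Gram matrix by blocks, and tracks the corrections through a Neumann series. They give a second proof, by direct expansion, for smoother data without boundary. We know of no other proof.

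Each of the two stages has its own literature. In Euclidean local polynomial regression it is classical to combine a Taylor remainder with a lower bound for a rescaled Gram matrix \cite{AT07,T09}. In approximation theory the same role is played by norming sets \cite{JSW99,W05}, which are constructed on Lipschitz domains in manifolds in \cite{HRW24}. Polynomial fitting is analyzed for curves and surfaces in \cite{CP05}, and for functions in given tangent coordinates in \cite{JLYH23}. For local PCA on a manifold with boundary, an angular error $O(\varepsilon)$ is proved in \cite[Proposition 3.2]{AAL23} when $\varepsilon$ is of order $(\log(n)/n)^{1/d}$; see also \cite{KW24}.

Our contribution is a proof of the full theorem of Chen and Wu in which both stages are controlled by the same norming inequality, so that no separate theory of local PCA is needed. Each stage is a least squares problem with a good competitor: the tangent plane in the first, and the Taylor polynomial in the second. The minimizer is therefore close to the competitor on the sample, and the norming inequality turns this into closeness of coefficients. Apart from textbook calculus and linear algebra, we use only the scalar Bernstein inequality, once. The outcome, Theorem \ref{main}, is stronger than the original: the Hessian error is $O(\varepsilon^\kappa)$ up to the boundary, and the density need only be continuous and positive.

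Section 2 defines the estimator. Section 3 states the theorem and derives the version in \cite{CW25}, Section 4 comments on the rate, and Section 5 concludes. The proof is in the appendices.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, $D$ for Euclidean differentiation, and $B_r$ for the ball of radius $r$ about $0\in\R^d$. The notation $a\lesssim b$ means $a\leq Cb$ with $C$ depending only on $d$.

\section{Quadratic fitting by least squares}

\subsection{Euclidean case}
Let $\cP$ be the space of polynomials of degree at most two on $\R^d$, with the norm
\[
\|P\|:=|P(0)|+|DP(0)|+|D^2P|.
\]
This norm is invariant under orthogonal changes of variable, and
\begin{equation}\label{lip}
|P(s)|\leq\|P\|,\qquad |P(s)-P(s')|\leq\|P\|\,|s-s'|\qquad\mbox{for }|s|,|s'|\leq1.
\end{equation}
The {\it base matrix} $Z$ of points $q_1,\dots,q_k\in\R^d$ has as its $j$-th row the values at $s=q_j$ of the monomials $1$, $(s_a)_a$, $(s_a^2)_a$, $(s_as_b)_{a<b}$. If no nonzero $P\in\cP$ vanishes at all the $q_j$, then $Z^TZ$ is invertible. In that case, for ${\bf f}\in\R^k$, the vector $(Z^TZ)^{-1}Z^T{\bf f}$ lists the coefficients of the $P\in\cP$ that minimizes $\sum_j(P(q_j)-{\bf f}_j)^2$.

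\subsection{Manifold case}
Let $x_1,\dots,x_n$ and $z$ be points of $M\subset\R^p$. Put $\cB:=\{x\in M:|x-z|<\varepsilon\}$, and let $x_{z,1},\dots,x_{z,k}$ be the $x_i$ that lie in $\cB$. For a scalar or vector valued function $h$ on $\cB$, set
\[
\|h\|_k:=\Big(\frac1k\sum_{j=1}^k|h(x_{z,j})|^2\Big)^{1/2}.
\]
Local PCA returns a matrix $U\in\R^{p\times d}$ whose columns are $d$ leading left singular vectors of $[x_{z,1}-z\ \cdots\ x_{z,k}-z]$, with ties broken arbitrarily. These columns span a best fitting $d$-plane through $z$ \cite{EY36}:
\begin{equation}\label{pca}
\|(I-UU^T)(x-z)\|_k\leq\|(I-WW^T)(x-z)\|_k
\end{equation}
for every $W\in\R^{p\times d}$ with $W^TW=I$. The {\it PCA coordinates} of $x$ are $q(x):=U^T(x-z)$.

\begin{Def}
Let $Z$ be the base matrix of the points $q(x_{z,j})$. For $f:M\to\R$, put ${\bf f}:=(f(x_{z,j}))_{j=1}^k$, and let $\widehat P\in\cP$ have the coefficients $(Z^TZ)^{-1}Z^T{\bf f}$, so that $\widehat P$ minimizes $\|P(q)-f\|_k$. The estimators of the value, gradient and Hessian of $f$ at $z$ are
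\[
\mathcal A{\bf f}:=\widehat P(0),\qquad {\bf grad\,f}:=D\widehat P(0),\qquad {\bf Hess\,f}:=D^2\widehat P.
\]
\end{Def}

\section{Convergence rates of the Hessian estimator}

We work under the hypotheses of \cite{CW25}, except that the density there is $C^2$.

\begin{ASSUM}\label{A1}
$M\subset\R^p$ is a compact smooth embedded $d$-dimensional submanifold with the induced metric. Its boundary $\partial M\subset M$ is smooth and may be empty.
\end{ASSUM}

\begin{ASSUM}\label{A2}
The points $x_1,\dots,x_n$ are independent copies of a random point $X\in M$ that has a continuous, strictly positive density $\rho$ with respect to the Riemannian volume.
\end{ASSUM}

A {\it frame} at $z$ is a matrix $E=[e_1\ \cdots\ e_d]\in\R^{p\times d}$ whose columns form an orthonormal basis of $T_zM$. We measure the curvature at $z$ by $\Lambda:=1+|\II_z|$, where $\II$ is the second fundamental form. The gradient $\nabla f(z)\in\R^p$, the Riemannian Hessian $H_f(z)\in\R^{p\times p}$ and the norm $\|f\|_{C^{2,\kappa}}$ are recalled in Appendix \ref{app:hess}.

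\begin{Thm}[Quadratic fitting theorem]\label{main}
Under Assumptions \ref{A1} and \ref{A2}, there are $C,c>0$ depending only on $d$, and $\varepsilon_0>0$ depending only on $M$ and $\rho$, with the following property. Fix $z\in M$ and $0<\varepsilon\leq\varepsilon_0$. With probability at least $1-C\exp(-c\rho(z)n\varepsilon^d)$, the matrix $Z^TZ$ is invertible and there is a frame $E$ at $z$ such that $|U-E|\leq C\Lambda\varepsilon$ and
\begin{multline}\label{bound}
|\mathcal A{\bf f}-f(z)|+\varepsilon\,|{\bf grad\,f}-E^T\nabla f(z)|+\varepsilon^2\,|{\bf Hess\,f}-E^TH_f(z)E|\\
\leq C\Lambda^2\|f\|_{C^{2,\kappa}}\,\varepsilon^{2+\kappa}
\end{multline}
for all $\kappa\in(0,1]$ and all $f\in C^{2,\kappa}(M)$.
\end{Thm}

The proof is given in Appendix \ref{app:proof}. In the notation of \cite{CW25}, the result reads as follows.

\begin{Cor}\label{cor}
Let $f\in C^{2,\kappa}(M)$ and $z\in M$. Suppose that $\varepsilon\to0$ and $n\varepsilon^d/\log(n)\to\infty$ as $n\to\infty$. For large $n$, with probability $1-O(n^{-3})$, there are normal coordinates at $z$ in which
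\[
(Z^TZ)^{-1}Z^T{\bf f}=\left[\begin{array}{c}
f(z)+O(\varepsilon^{2+\kappa})\\[2pt]
\big(\nabla_af|_z+O(\varepsilon^{1+\kappa})\big)_a\\[2pt]
\big(\frac12\nabla_a\nabla_af|_z+O(\varepsilon^{\kappa})\big)_a\\[2pt]
\big(\nabla_a\nabla_bf|_z+O(\varepsilon^{\kappa})\big)_{a<b}
\end{array}\right].
\]
The implied constants depend only on $d$, $\|f\|_{C^{2,\kappa}}$ and $|\II_z|$.
\end{Cor}

\begin{proof}
For large $n$ we have $\varepsilon\leq\varepsilon_0$ and $c(\min\rho)n\varepsilon^d\geq3\log(n)$. In the normal coordinates determined by $E$, the numbers $\nabla_af|_z$ and $\nabla_a\nabla_bf|_z$ are the entries of $E^T\nabla f(z)$ and $E^TH_f(z)E$. Now apply \eqref{bound}.
\end{proof}

Under the same conditions on $n$ and $\varepsilon$, and with the same probability, \cite[Theorem 3.1]{CW25} bounds the error in a coefficient of degree $l\in\{0,1,2\}$ by
\begin{equation}\label{CW}
O(\varepsilon^{2-l+\min(\tau,\kappa)})+O\Big(\sqrt{\log(n)/(n\varepsilon^{d+2l})}\Big),
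\end{equation}
where $\tau=\frac12$ if ${\rm dist}(z,\partial M)\leq\sqrt\varepsilon$ and $\tau=1$ otherwise. Since $\varepsilon^\kappa\leq\varepsilon^{\min(\tau,\kappa)}$, Corollary \ref{cor} contains that theorem.

The proof has three steps. Write $v(x):=E^T(x-z)$ for the true tangent coordinates. Step 1, the only probabilistic one, shows that $\|P\|\lesssim\|P(v/\varepsilon)\|_k$ on $\cP$. Step 2 applies this to linear polynomials and obtains $q=v+O(\varepsilon^3)$. Step 3 applies it to the difference between $\widehat P$ and the Taylor polynomial of $f$.

All three steps have precedents. Step 1 is the Gram matrix bound of local polynomial regression, proved by entrywise concentration as in \cite{AT07}. Aamari and Levrard \cite{AL19} estimate tangent spaces and curvature of closed manifolds by comparing a least squares minimizer with the true geometry through such a bound, and Step 2 follows that idea. Aligning PCA and tangent coordinates by an orthogonal matrix is done in \cite{GR09,SW12}. Subtracting the Taylor polynomial in Step 3 is the ``reduction trick'' of \cite{CW25}. There the fluctuations of the two terms in the subtraction are bounded separately. We bound their difference at each sample point, which is why the second term of \eqref{CW} disappears.

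\section{Discussion of the rate}

The exponent $\kappa$ cannot be improved. Take $M=[-1,1]\times\{0\}\subset\R^2$ with the uniform density, $z=0$ and $f(t)=|t|^{2+\kappa}$, so that $H_f(0)=0$. By scaling, $\frac12\varepsilon^{-\kappa}\,{\bf Hess\,f}$ is the quadratic coefficient of the fit to $|s|^{2+\kappa}$ at $k$ points which, given $k$, are independent and uniform on $[-1,1]$. As $n\varepsilon\to\infty$, the law of large numbers shows that this coefficient tends in probability to ${\rm Cov}(s^2,|s|^{2+\kappa})/{\rm Var}(s^2)$. The limit is positive because both functions increase strictly with $|s|$.

The second term of \eqref{CW} does arise as the cost of observation noise. Add standard Gaussian errors to the values $f(x_i)$, independent of each other and of the sample. This adds a polynomial $Q$ to $\widehat P$. Given a sample in the event of Lemma \ref{norming}, $k\|Q(q)\|_k^2$ is chi-squared with $\dim\cP$ degrees of freedom, so it is $O(\log(n))$ with probability $1-O(n^{-3})$. Taking $P=1$ in \eqref{sum} gives $k\gtrsim\rho(z)n\varepsilon^d$. Hence, by \eqref{normq}, the coefficients of $Q$ of degree $l$ are $O(\sqrt{\log(n)/(n\varepsilon^{d+2l})})$.

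\section{Conclusion}

The convergence of the Hessian estimator follows from one norming inequality and the minimizing properties of its two stages. The shape of the boundary never has to be described. It is enough that every small neighborhood contains a half-ball in some chart.

\appendix

\section{The Hessian on a submanifold}\label{app:hess}

We recall some standard facts; see \cite[Chapter 8]{Lee18}. Let $\pi_x$ be the orthogonal projection of $\R^p$ onto $T_xM$. We regard $\nabla f(x)$ as a vector in $T_xM\subset\R^p$. The Riemannian Hessian $H_f(x)$ and the normal valued form $\II_x$ are extended by zero to normal arguments, so that $H_f(x)$ is a symmetric $p\times p$ matrix. The space $C^{2,\kappa}(M)$ carries the norm
\[
\|f\|_{C^{2,\kappa}}:=\max_M\big(|f|+|\nabla f|+|H_f|\big)+\sup_{x\neq y}\frac{|H_f(x)-H_f(y)|}{{\rm dist}(x,y)^\kappa},
\]
which by compactness is equivalent to the usual ones defined through charts. In the normal coordinates given by a frame $E$ at $z$, the first and second partial derivatives of $f$ at $z$ are $E^T\nabla f(z)$ and $E^TH_f(z)E$. At a boundary point these coordinates are taken in a smooth extension of $M$, as in \cite{CW25}; the proof below does not use them.

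For $Y\in T_xM$, the Gauss formula gives $(\partial_Y\pi)\pi_x=\II_x(Y,\cdot)$. Differentiating $\pi=\pi^2$ shows that $\partial_Y\pi$ is the sum of this matrix and its transpose, so
\begin{equation}\label{dpi}
|\partial_Y\pi|\leq2|\II_x|\,|Y|.
\end{equation}
The Gauss formula also gives, for a smooth function $F$ on $\R^p$,
\begin{equation}\label{gauss}
H_{F|_M}(x)=\pi_x\,D^2F(x)\,\pi_x+\langle DF(x),\II_x\rangle.
\end{equation}

\section{Technical lemmas}

From now on $\varepsilon$ is {\it small}: it is below a threshold $\varepsilon_0\leq\frac14$ that depends only on $M$ and $\rho$, and which we decrease finitely many times. Given a frame $E$ at $z$, we split
\[
x-z=Ev(x)+\nu(x),\qquad v(x):=E^T(x-z),\qquad \nu(x):=(I-\pi_z)(x-z).
\]
Note that $|v|\leq\varepsilon$ and $|q|\leq\varepsilon$ on $\cB$.

\subsection{Local charts}

\begin{Lma}\label{chart}
There is $K$ depending only on $M$ such that, for every $z\in M$ and every frame $E$ at $z$, there are a closed half-space $\mathbb H\subset\R^d$ containing $0$ and a smooth parametrization $\psi:\mathbb H\cap B_{1/K}\to M$ with
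\begin{equation}\label{psi}
|\psi(s)-z-Es|\leq\tfrac12K|s|^2,\qquad |D\psi(s)-E|\leq K|s|.
\end{equation}
For small $\varepsilon$ we have $\cB=\psi(\varepsilon\Omega)$, where $\Omega\subset B_2$ contains a half of the ball $B_{1/2}$. Moreover, each $x\in\cB$ is joined to $z$ by a smooth curve in $M$ of length at most $4\varepsilon$.
\end{Lma}

\begin{proof}
By compactness there are finitely many parametrizations $\phi:\mathbb H_\phi\cap B_3\to M$ of open subsets of $M$, with $\mathbb H_\phi$ a closed half-space, such that the sets $\phi(\mathbb H_\phi\cap B_1)$ cover $M$. For an interior chart, $\mathbb H_\phi\supset B_3$. Choose $L\geq1$ so that, on each $\mathbb H_\phi\cap B_2$, we have $|D^2\phi|\leq L$ and the singular values of $D\phi$ lie in $[1/L,L]$.

Write $z=\phi(a)$ with $|a|<1$, and define $A\in\R^{d\times d}$ by $D\phi(a)A=E$. Put $\psi(s):=\phi(a+As)$, $\mathbb H:=A^{-1}(\mathbb H_\phi-a)$ and $K:=L^3$. Then $|D^2\psi|\leq K$ on the convex set $\mathbb H\cap B_{1/K}$, which gives \eqref{psi}. For small $\varepsilon$, the set $\cB$ lies in $\phi(\mathbb H_\phi\cap B_2)$, where $\phi^{-1}$ is uniformly continuous. So for small $\varepsilon$ we have $|\phi^{-1}(x)-a|<L^{-4}$ on $\cB$, and $\cB$ lies in the image of $\psi$.

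By \eqref{psi}, $\frac12|s|\leq|\psi(s)-z|\leq2|s|$, which proves the claim about $\Omega$. If $x=\psi(s)\in\cB$, then the curve $t\mapsto\psi(ts)$, $0\leq t\leq1$, has speed at most $2|s|\leq4\varepsilon$.
\end{proof}

\subsection{Taylor expansion in tangent coordinates}

Define $T_f\in\cP$ by
\[
T_f(s):=f(z)+\langle E^T\nabla f(z),s\rangle+\tfrac12s^TE^TH_f(z)Es.
\]

\begin{Lma}\label{taylor}
For small $\varepsilon$, every frame $E$ at $z$, and every $x\in\cB$,
\[
|\nu(x)|\lesssim\Lambda\varepsilon^2,\qquad |f(x)-T_f(v(x))|\lesssim\Lambda^2\|f\|_{C^{2,\kappa}}\,\varepsilon^{2+\kappa}.
\]
\end{Lma}

\begin{proof}
Let $\gamma$ be the curve from $z$ to $x$ given by Lemma \ref{chart}. By uniform continuity, $|\II|\leq\Lambda$ along $\gamma$. Hence \eqref{dpi} gives $|\pi_y-\pi_z|\lesssim\Lambda\varepsilon$ for all $y$ on $\gamma$. The first bound follows from
\[
\nu(x)=\int(\pi_{\gamma(t)}-\pi_z)\gamma'(t)\,dt.
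\]

For the second, assume $\|f\|_{C^{2,\kappa}}=1$ and put $F(y):=T_f(E^T(y-z))$. Then $D^2F=H_f(z)=\pi_zH_f(z)\pi_z$, and along $\gamma$ the vector $DF$ lies in $T_zM$ and has length at most $1$. Let $g:=f-F|_M$. Since $\II_y$ takes values normal to $T_yM$, formula \eqref{gauss} gives
\begin{align*}
H_g(y)={}&\big(H_f(y)-H_f(z)\big)+\big(\pi_zH_f(z)\pi_z-\pi_yH_f(z)\pi_y\big)\\
&-\big\langle(\pi_z-\pi_y)DF(y),\II_y\big\rangle.
\end{align*}
Thus $|H_g|\lesssim\varepsilon^\kappa+\Lambda\varepsilon+\Lambda^2\varepsilon\lesssim\Lambda^2\varepsilon^\kappa$ on $\gamma$. Since $g(z)=0$ and $\nabla g(z)=0$, integrating twice along $\gamma$ yields $|g(x)|\leq(4\varepsilon)^2\max_\gamma|H_g|\lesssim\Lambda^2\varepsilon^{2+\kappa}$.
\end{proof}

\section{Proof of the main theorem}\label{app:proof}

\subsection{Step 1: The norming inequality}

We use Bernstein's inequality \cite[Chapter 2]{BLM13} in the following form. If $\xi_1,\dots,\xi_n$ are i.i.d.\ with $|\xi_i|\leq1$ and $\mathbb E\xi_i^2\leq\sigma^2$, then for $t>0$
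\begin{equation}\label{bernstein}
\mathbb P\Big\{\Big|\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\Big|>t\Big\}\leq2\exp\Big(-\frac{t^2}{2n\sigma^2+4t/3}\Big).
\end{equation}

\begin{Lma}\label{norming}
There are $C,c>0$ depending only on $d$ such that, for small $\varepsilon$, with probability at least $1-C\exp(-c\rho(z)n\varepsilon^d)$ we have $k\geq1$ and
\begin{equation}\label{normv}
\|P\|\lesssim\|P(v/\varepsilon)\|_k\qquad\mbox{for all }P\in\cP\mbox{ and all frames }E\mbox{ at }z.
\end{equation}
\end{Lma}

\begin{proof}
Since $\|\cdot\|$ is orthogonally invariant, it suffices to treat one nonrandom frame and polynomials with $\|P\|=1$. Put $w:=v/\varepsilon$ and $m:=\rho(z)\varepsilon^d$.

On $\cB$, substitute $x=\psi(\varepsilon s)$ with $s\in\Omega$. By \eqref{psi}, $|w-s|\leq2K\varepsilon$. As $\varepsilon\to0$, the Jacobian of $\psi$ at $\varepsilon s$ and the ratio $\rho(x)/\rho(z)$ both tend to $1$, uniformly in $z$ and $s$. So for small $\varepsilon$, the law of $X$ has density between $m/2$ and $2m$ in the variable $s\in\Omega$. In particular, $\mathbb P\{X\in\cB\}\lesssim m$.

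Let $\Omega_0\subset\Omega$ be a half of $B_{1/2}$. All norms on $\cP$ are equivalent and all such half-balls differ by an orthogonal map, so $\int_{\Omega_0}P^2\,ds\gtrsim1$. With \eqref{lip}, this gives for small $\varepsilon$
\begin{equation}\label{mean}
\mathbb E\big[P(w(X))^2\,{\bf 1}_{\cB}(X)\big]\geq\frac m2\int_{\Omega_0}\big(P(s)^2-4K\varepsilon\big)\,ds\geq2c_0m,
\end{equation}
where $c_0>0$ depends only on $d$.

For each multi-index $\alpha$ of order at most $4$, apply \eqref{bernstein} to $\xi_i=w(x_i)^\alpha{\bf 1}_{\cB}(x_i)$, with $\sigma^2\lesssim m$ and $t=\delta nm$. Here $\delta=\delta(d)\in(0,1]$ is chosen below. Outside an event of probability at most $Ce^{-cnm}$, all these sums are within $\delta nm$ of their means. The case $\alpha=0$ then gives $k\lesssim nm$. The polynomial $P(w)^2$ is a combination of the $w^\alpha$ with coefficients bounded in terms of $d$. So if $\delta$ is small enough, \eqref{mean} gives
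\begin{equation}\label{sum}
\sum_{j=1}^kP(w(x_{z,j}))^2\geq c_0nm\qquad\mbox{for all }P\in\cP\mbox{ with }\|P\|=1.
\end{equation}
Hence $k\geq1$, and dividing by $k\lesssim nm$ proves \eqref{normv}.
\end{proof}

\subsection{Step 2: The PCA coordinates}

The rest of the proof is deterministic.

\begin{Lma}\label{coords}
If $\varepsilon$ is small and \eqref{normv} holds, then there is a frame $E$ at $z$ such that
\[
|U-E|\lesssim\Lambda\varepsilon\qquad\mbox{and}\qquad|q-v|\lesssim\Lambda^2\varepsilon^3\ \mbox{ on }\cB.
\]
\end{Lma}

\begin{proof}
Take any frame $E_0$ and a polar decomposition $U^TE_0=SO$, with $S$ symmetric positive semidefinite and $O$ orthogonal. Put $E:=E_0O^T$. Then $U^TE=S$, so the eigenvalues of $S$ lie in $[0,1]$.

Let $\Pi:=I-UU^T$. By \eqref{pca} with $W=E$, we have $\|\Pi(x-z)\|_k\leq\|\nu\|_k$. Apply \eqref{normv} to each component of the linear map $s\mapsto\Pi Es$ and sum the squares. With Lemma \ref{taylor}, this gives
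\[
\varepsilon|\Pi E|\lesssim\|\Pi Ev\|_k=\|\Pi(x-z)-\Pi\nu\|_k\leq2\|\nu\|_k\lesssim\Lambda\varepsilon^2.
\]
Therefore
\[
|I-S|\leq\tr(I-S)\leq\tr(I-S^2)=|\Pi E|^2\lesssim\Lambda^2\varepsilon^2,
\]
and $|U-E|^2=2\tr(I-S)\lesssim\Lambda^2\varepsilon^2$. Finally, $q=U^T(Ev+\nu)$ and $E^T\nu=0$, so on $\cB$
\[
|q-v|=|(S-I)v+(U-E)^T\nu|\lesssim\Lambda^2\varepsilon^2\cdot\varepsilon+\Lambda\varepsilon\cdot\Lambda\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Step 3: The quadratic fit}

\begin{proof}[Proof of Theorem \ref{main}]
Work on the event of Lemma \ref{norming}, with the frame $E$ of Lemma \ref{coords}. Neither depends on $f$. By \eqref{lip} and Lemma \ref{coords}, we have $|P(q/\varepsilon)-P(v/\varepsilon)|\lesssim\Lambda^2\varepsilon^2\|P\|$ on $\cB$. Since $\Lambda$ is bounded on $M$, for small $\varepsilon$ this error can be absorbed into the left side of \eqref{normv}:
\begin{equation}\label{normq}
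\|P\|\lesssim\|P(q/\varepsilon)\|_k\qquad\mbox{for all }P\in\cP.
\end{equation}
In particular, $Z^TZ$ is invertible.

Since $\|T_f\|\leq\|f\|_{C^{2,\kappa}}$, it follows from \eqref{lip} and Lemmas \ref{taylor} and \ref{coords} that, on $\cB$,
\[
|f-T_f(q)|\leq|f-T_f(v)|+\|T_f\|\,|q-v|\lesssim\Lambda^2\|f\|_{C^{2,\kappa}}\,\varepsilon^{2+\kappa}.
\]
Apply \eqref{normq} to $R(s):=(\widehat P-T_f)(\varepsilon s)$. Because $\widehat P$ fits the data at least as well as $T_f$ does,
\begin{align*}
\|R\|\lesssim\|\widehat P(q)-T_f(q)\|_k&\leq\|\widehat P(q)-f\|_k+\|f-T_f(q)\|_k\\
&\leq2\|f-T_f(q)\|_k\lesssim\Lambda^2\|f\|_{C^{2,\kappa}}\,\varepsilon^{2+\kappa}.
\end{align*}
The norm $\|R\|$ is exactly the left side of \eqref{bound}.
\end{proof}

\end{document}
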